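\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\Mat}[1]{\boldsymbol{#1}}
\newcommand{\bigO}{\mathscr{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\imag}{\mathrm{i}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\HSS}{\mathrm{HSS}}
\newcommand{\fast}{\mathrm{fast}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sk}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

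\title{A Superfast Least-Squares Solver for the Type-III Inverse Nonuniform Discrete Fourier Transform with Arbitrary Nodes at Critical Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At critical bandwidth, the type-III nonuniform discrete Fourier transform (NUDFT) evaluates a sum of $N$ exponentials, with real frequencies in a band of length $N$, at $M\ge N$ points of the unit interval.
In [Y.~Li and J.~Liu, arXiv:2512.03733], its matrix was approximated by a type-II NUDFT matrix times a hierarchically semiseparable (HSS) matrix.
The error bound given there concerns random points and perturbed integer frequencies and decays algebraically, and the speed of the resulting solver rests on a rank assumption.
Let $180\cdot 3^{-N}\le\eps\le 1/2$.
We prove that, for all points and all frequencies in the band, adding $\bigO(\log N\log(1/\eps))$ integer and half-integer frequencies to the type-II factor gives relative error $\eps$ in the spectral norm.
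For small $\eps$, a worst-case lower bound matches our number of added columns up to a constant factor.
We then derive a deterministic direct solver that uses $\bigO((M+N\log N\log(1/\eps))\log(N/\eps))$ operations once and $\bigO(M\log(N/\eps))$ operations per right-hand side.
Whatever the conditioning, its output is an exact least-squares solution for data within relative distance $\eps$ of the given data.
The analysis assumes exact arithmetic.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the direct inversion of the one-dimensional \textit{nonuniform discrete Fourier transform} (NUDFT). The forward transform evaluates
\begin{equation}\label{eq:nudft}
 f_j=\sum_{k=0}^{N'-1}c_k\,\e^{-2\pi\imag\omega_kx_j},\qquad 0\le j\le M-1,
\end{equation}
at \textit{sample points} $x_j\in[0,1]$, for \textit{frequencies} $\omega_k$ in the \textit{band} $[-1/2,N-1/2]$.
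Our standing assumption is $1\le N'\le N\le M$, and we write $d=N-N'$.
The principal case is $d=0$, in which the number of frequencies equals the length of the band. We call this \textit{critical bandwidth}.
Three variants of \eqref{eq:nudft} are customarily distinguished:
\begin{itemize}
 \item type I, where the sample points are equispaced;
 \item type II, where the frequencies are consecutive integers;
 \item type III, where neither set has any structure.
\end{itemize}
The \textit{nonuniform fast Fourier transform} (NUFFT) evaluates each of them to tolerance $\eps$ in quasi-linear time \cite{DR93,LG05,PPST}.
Let $\Mat A$ be the $M\times N'$ matrix with entries $\Mat A(j,k)=\e^{-2\pi\imag x_j\omega_k}$. Our concern is the reverse direction.

\begin{problem}[Inverse NUDFT]\label{prob}
For given sample points, frequencies and $\Mat f\in\mathbb C^M$, find $\Mat c$ that minimizes $\|\Mat A\Mat c-\Mat f\|_2$.
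\end{problem}

Krylov methods built on the NUFFT are the usual tool \cite{DR93,FGS}, but their iteration count grows with the condition number.
Direct methods for types I and II were given by Dutt and Rokhlin \cite{DR95} and by Kircheis and Potts \cite{KP}.
Wilber, Epperly and Barnett \cite{WEB} solved the type-II least-squares problem in $\bigO(M\log^2N\log^2(1/\eps))$ operations by compressing a transformed matrix into \textit{hierarchically semiseparable} (HSS) form.
These methods use Vandermonde structure, which a type-III matrix lacks.

Li and Liu \cite{LL} treated type III with $d=0$ by writing $\Mat A=\Mat B\Mat Q+\Mat E$, where $\Mat B$ is a type-II matrix with $N+R$ columns and $\Mat Q$ holds Fourier coefficients.
Their Proposition 3.1, in which $R=(\sigma-1)N$, states that for independent uniform sample points and $|\omega_k-k|\le\alpha<1/2$,
\begin{equation}\label{eq:LL}
 \mathbb E\|\Mat E\|_\fro^2\le\frac{4\sin^2(\pi\alpha)}{\pi^2}\cdot\frac{1}{R+1-2\alpha}\,\|\Mat A\|_\fro^2 .
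\end{equation}
Their solver takes the type-II matrix $\Mat B_0$ with frequencies $0,\dots,N-1$, compresses $\Mat H_0=\Mat B_0^\dagger\Mat A$, and applies $\Mat H_0^{-1}\Mat B_0^\dagger$.
Under the assumption that $\Mat H_0$ has HSS rank $\bigO(\log N)$, this costs $\bigO(M\log^2N)$ operations once and $\bigO(M\log N)$ per solve.
The matrix $\Mat H_0^{-1}\Mat B_0^\dagger$ is a left inverse of $\Mat A$, but in general it is not $\Mat A^\dagger$. Appendix B of \cite{LL} reports relative differences of order $10^{-2}$.
Subsequent work by the same authors concerns type-II transforms in two dimensions \cite{LL2} and Fourier integral operators with smooth phase \cite{LL3}.
We know of no earlier quasi-linear direct solver for the type-III case of Problem~\ref{prob} with a proved accuracy guarantee.

\subsection{Contributions}

We remove the assumptions on the distribution of the nodes and replace the algebraic rate in \eqref{eq:LL} by an exponential one.
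Theorem~\ref{thm:approx} gives, for each integer $1\le q\le N$, an explicit factorization $\Mat A=\Mat B\Mat Q+\Mat E$ in which $\Mat B$ has at most $N+2q\log_2(8N/q)$ columns, all with integer or half-integer frequencies. For all sample points and all frequencies in the band,
\[
 \max_{j,k}|\Mat E(j,k)|\le 3^{1-q}\qquad\text{and}\qquad\|\Mat E\|_2\le60\cdot3^{-q}\|\Mat A\|_2 .
\]
In the random model of \cite{LL}, the factor $1/(R+1-2\alpha)$ in \eqref{eq:LL} becomes $9^{1-q}\log(5N/q)/N$.
Theorem~\ref{thm:lower} shows that the number of added columns has the optimal order at high accuracy. It also shows that consecutive integer frequencies alone cannot give such a result.

The factorization leads to a direct solver, because $\Mat Q$ is almost square. Its range is cut out by few linear equations, so Problem~\ref{prob} becomes a bordered Toeplitz problem with few constraints.
Theorem~\ref{thm:solver} states the outcome. For $d=0$ and $180\cdot3^{-N}\le\eps\le1/2$, the solver has normwise backward error at most $\eps$ for every right-hand side, consistent or not.
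After precomputation, a solve costs $\bigO(M\log(N/\eps))$ operations, which is the usual count for one forward NUFFT with tolerance $\eps/N$.
For fixed $\eps$, the precomputation costs $\bigO(M\log N+N\log^2N)$.
No assumption is made on ranks, separation or conditioning. The theorem also covers $d>0$, at an additional cost that grows with $d$.
In the appendix we prove a form of the rank assumption of \cite{LL}.

Several ideas come from earlier work.
The passage through Fourier coefficients and the product form are those of \cite{LL}.
That band-limited functions on an interval have effective dimension $N+\bigO(\log N\log(1/\eps))$ goes back to Landau and Widom \cite{LW}.
For equispaced samples, Karnik et al.\ \cite{FST} and Zhu et al.\ \cite{ROAST} turned this into representations by a partial Fourier matrix and a low-rank correction. Theorem~\ref{thm:approx} is a counterpart for arbitrary nodes.
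Subtracting known functions to accelerate a Fourier series is classical \cite{Eck}, and repairing an incomplete inverse by a low-rank term is the principle of the AZ algorithm \cite{AZ}.
The multipole expansion \cite{GR}, the URV factorization \cite{CGP,XXCB,WEB} and the Toeplitz solvers are standard.

Our results concern exact arithmetic. We give no rounding error analysis and report no experiments.

\subsection{Organization}

Section~\ref{sec:prelim} collects the tools for HSS and Toeplitz matrices.
Section~\ref{sec:solver} derives the approximation and then the solver, with its accuracy and cost.
Section~\ref{sec:lower} contains the lower bounds, and section~\ref{sec:concl} lists open questions.
Appendix~\ref{app} treats the HSS rank of $\Mat B_0^\dagger\Mat A$.

\section{Preliminaries}\label{sec:prelim}

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_i$ the $i$-th largest singular value. All implied constants are absolute.
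Arithmetic operations, comparisons, rounding to an integer and elementary functions are exact and have unit cost.
In this section $p$ is an integer with $\log_2N\le p=\bigO(N)$.

\subsection{HSS matrices}

We describe an HSS matrix by the recursion that applies it to a vector, and we let the ranks grow toward the root.

\begin{definition}[Graded HSS matrix]\label{def:hss}
Consider a perfect binary tree with $\bigO(N/p)$ leaves and root $\rho$.
Distribute the at most $N$ columns of a matrix $\Mat H$ among the leaves. Give at most $p$ rows to each leaf and the remaining rows to the root. Empty blocks are allowed.
We call $\Mat H$ a graded HSS matrix of order $p$ if there are generators $\Mat D_\tau,\Mat U_\tau,\Mat W_\tau$ such that $\Mat y=\Mat H\Mat c$ is computed as follows.
At a leaf $\tau$,
\begin{equation}\label{eq:leaf}
 \Mat y_\tau=\Mat D_\tau\Mat c_\tau+\Mat U_\tau\Mat g_\tau,\qquad \Mat m_\tau=\Mat W_\tau\Mat c_\tau .
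\end{equation}
At a node $\tau$ with children $\alpha_1$ and $\alpha_2$,
\begin{equation}\label{eq:node}
 \begin{bmatrix}\Mat g_{\alpha_1}\\ \Mat g_{\alpha_2}\end{bmatrix}
 =\Mat D_\tau\begin{bmatrix}\Mat m_{\alpha_1}\\ \Mat m_{\alpha_2}\end{bmatrix}+\Mat U_\tau\Mat g_\tau,\qquad
 \Mat m_\tau=\Mat W_\tau\begin{bmatrix}\Mat m_{\alpha_1}\\ \Mat m_{\alpha_2}\end{bmatrix}.
\end{equation}
The vector $\Mat g_\rho$ is empty, and $\Mat m_\rho$ gives the entries of $\Mat y$ in the remaining rows.
If $\tau$ has height $i$, with leaves at height $0$, then $\Mat g_\tau$ and $\Mat m_\tau$ have length at most $k_\tau=\bigO((i+1)p)$.
\end{definition}

There are $\bigO(2^{-i}N/p)$ nodes of height $i$, so
\begin{equation}\label{eq:sums}
 \sum_\tau k_\tau^2=\bigO(Np),\qquad\sum_\tau k_\tau^3=\bigO(Np^2).
\end{equation}

\subsection{A URV factorization with access to the range}\label{sec:urv}

Let $\Mat H$ be an $n\times N'$ graded HSS matrix with $n\ge N'$.
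We go through the URV factorization of \cite{XXCB,WEB} in a form that allows rank deficiency and exposes the orthogonal complement of the range.

The tree is processed from the leaves upward. On arrival at $\tau$ we hold active rows $\hat{\Mat y}_\tau$ and active unknowns $\hat{\Mat c}_\tau$ with
\begin{equation}\label{eq:active}
 \hat{\Mat y}_\tau=\hat{\Mat D}_\tau\hat{\Mat c}_\tau+\hat{\Mat U}_\tau\Mat g_\tau,\qquad\Mat m_\tau=\hat{\Mat W}_\tau\hat{\Mat c}_\tau .
\end{equation}
At a leaf this is \eqref{eq:leaf}. At the root we first append $\Mat m_\rho$ to the active rows and then regard $\Mat m_\rho$ as empty.
We make three unitary changes of coordinates.
\begin{enumerate}[(1)]
 \item Transform $\hat{\Mat c}_\tau$ into $(\Mat c'_\tau,\Mat c_\tau^+)$ so that $\Mat m_\tau$ depends only on $\Mat c_\tau^+$, and $\Mat c_\tau^+$ is no longer than $\Mat m_\tau$.
 \item Transform the active rows, and transform $\Mat c'_\tau$ into $(\Mat c^1_\tau,\Mat c^0_\tau)$, so that the coefficient matrix of $\Mat c'_\tau$ becomes $\left[\begin{smallmatrix}\Mat R_\tau&\Mat0\\ \Mat0&\Mat0\end{smallmatrix}\right]$. Here $\Mat R_\tau$ is triangular and nonsingular, and may be empty. Call the first block of rows $\Mat y^1_\tau$.
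 \item The other active rows depend only on $(\Mat c_\tau^+,\Mat g_\tau)$. Transform them into $(\Mat y_\tau^+,\Mat y_\tau^0)$, where $\Mat y_\tau^+$ is no longer than $(\Mat c_\tau^+,\Mat g_\tau)$ and $\Mat y_\tau^0$ vanishes identically.
\end{enumerate}
Stacking the vectors $\Mat y^+$ and $\Mat c^+$ of two siblings and substituting \eqref{eq:node} gives \eqref{eq:active} for their parent. At the root, $\Mat y_\rho^+$ and $\Mat c_\rho^+$ are empty.

Collecting the blocks over all nodes yields unitary coordinate changes $\Mat c\mapsto(\Mat c^1,\Mat c^0)$ and $\Mat y\mapsto(\Mat y^1,\Mat y^0)$.
The vectors $\Mat y^1$ and $\Mat c^1$ have equal length, and $\Mat y^0=\Mat0$ whenever $\Mat y=\Mat H\Mat c$.
Moreover, $\Mat y^1$ and $\Mat c^0$ determine $\Mat c$ by a downward pass.
Indeed, once $\Mat c_\tau^+$ and $\Mat g_\tau$ are known, a solve with $\Mat R_\tau$ gives $\Mat c_\tau^1$ and hence $\hat{\Mat c}_\tau$. This gives the vectors $\Mat c^+$ and $\Mat m$ of the children, and \eqref{eq:node} gives their vectors $\Mat g$.

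The vector $\Mat y^0$ has $n-N'$ more entries than $\Mat c^0$. Split it as $(\Mat y^{00},\Mat y^{01})$, with $\Mat y^{00}$ as long as $\Mat c^0$.
For $\eta>0$, define $\tilde{\Mat H}$ by replacing the equations $\Mat y^{00}=\Mat0$ with $\Mat y^{00}=\eta\Mat c^0$.
Then $\|\tilde{\Mat H}-\Mat H\|\le\eta$, and the downward pass shows that $\tilde{\Mat H}$ is injective.
Its range lies in $\{\Mat y:\Mat y^{01}=\Mat0\}$ and equals this space by a dimension count. Define $\Mat Z$ by $\Mat Z^*\Mat y=\Mat y^{01}$.

At a nonleaf node of height $i$, every matrix above has dimensions $\bigO((i+1)p)$.
At a leaf with $N_\tau$ columns there are $\bigO(p)$ rows, so the transformations are products of $\bigO(p)$ Householder reflectors. They take $\bigO((N_\tau+p)p^2)$ operations to compute and $\bigO((N_\tau+p)p)$ to apply.
With \eqref{eq:sums}, this proves the following lemma.

\begin{lemma}\label{lem:urv}
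Let $\Mat H\in\mathbb C^{n\times N'}$, $n\ge N'$, be a graded HSS matrix of order $p$ with known generators, and let $\eta>0$.
In $\bigO(Np^2)$ operations one can represent a matrix $\tilde{\Mat H}$ of full column rank with $\|\tilde{\Mat H}-\Mat H\|\le\eta$, and a matrix $\Mat Z\in\mathbb C^{n\times(n-N')}$ with orthonormal columns and $\ker\Mat Z^*=\range\tilde{\Mat H}$.
Applying $\Mat Z$ or $\Mat Z^*$, or solving a consistent system $\tilde{\Mat H}\Mat c=\Mat y$, then takes $\bigO(Np)$ operations.
\end{lemma}

\subsection{The NUFFT and Toeplitz solvers}\label{sec:tools}

We use two published results.
\begin{enumerate}[(F1)]
 \item For real numbers $\xi_0,\dots,\xi_{M-1}$, the NUFFT computes the sums $\sum_jf_j\e^{2\pi\imag\xi_j\ell}$ for all integers $|\ell|=\bigO(N)$ in $\bigO(Mp+N\log N)$ operations. The computed values are linear in $\Mat f$, and each has error at most $2^{-p}\sum_j|f_j|$ \cite{DR93,PPST}. With $\xi_j=x_j/2$ this covers half-integer frequencies.
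 \item The first column of the inverse of a Hermitian positive definite Toeplitz matrix of order $\bigO(N)$ can be computed in $\bigO(N\log^2N)$ operations \cite{BGY,AG}. The Gohberg--Semencul formula \cite{GS} then applies the inverse in $\bigO(N\log N)$ operations.
\end{enumerate}
Also, any submatrix of a Toeplitz matrix of order $\bigO(N)$ can be applied by the fast Fourier transform in $\bigO(N\log N)$ operations.

\section{A superfast direct solver for arbitrary nodes}\label{sec:solver}

Section~\ref{sec:approx} constructs the factorization $\Mat A\approx\Mat B\Mat Q$, and section~\ref{sec:structure} compresses its second factor. The remaining subsections describe and analyze the solver.

\subsection{Motivations and the approximation theorem}\label{sec:approx}

Write $\varphi_\omega(x)=\e^{-2\pi\imag\omega x}$. As in \cite{LL}, we start from the coefficients of $\varphi_\omega$ in the orthonormal basis $\{\varphi_\ell\}_{\ell\in\mathbb Z}$ of $L^2[0,1]$:
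\begin{equation}\label{eq:G}
 G(\ell-\omega)=\int_0^1\e^{2\pi\imag(\ell-\omega)x}\diff x=\frac{\beta(\omega)}{\ell-\omega},\qquad\beta(\omega)=\frac{\e^{-2\pi\imag\omega}-1}{2\pi\imag},
\end{equation}
with $G(0)=1$. We have $|G|\le1$ and $|\beta(\omega)|=|\sin\pi\omega|/\pi$.
The coefficients decay slowly in $\ell$, which explains the rate in \eqref{eq:LL}.
For $\ell$ outside the band, however, $1/(\ell-\omega)$ is smooth in $\omega$ on the scale of the distance from $\omega$ to the edge of the band.
A few exponentials can therefore cancel most of the tail. We choose them with half-integer frequencies, at which $|\beta|$ is maximal.

\paragraph{Panels and knots.}
Fix an integer $1\le q\le N$ and put
\[
 \I=\{-q,\dots,N-1+q\},\qquad n_0=N+2q,\qquad a=-q-\tfrac12,\qquad b=a+n_0 .
\]
The band is $a+[q,n_0-q]$. For $\omega$ in the band, let $u(\omega)=\min(\omega-a,b-\omega)$.
Let $m\ge0$ be the largest integer such that $h_*=2^mq$ satisfies $3h_*\le n_0$. Then $n_0<6h_*$ and $2^m\le N/q$.
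The \textit{panels} are the intervals
\[
 a+[h,2h]\quad\text{and}\quad b-[h,2h]\qquad(h=2^iq,\ 0\le i<m),
\]
together with the four intervals
\[
 a+\min(ih_*,\,n_0-2h_*)+[0,h_*]\qquad(1\le i\le4).
\]
The last four lie in $a+[h_*,n_0-h_*]$ and cover it, so the panels cover the band.
Each panel $P=[t,t+h]$ has half-integer endpoints, $s=h/q$ is an integer, and
\begin{equation}\label{eq:whitney}
 h\le u(\omega)\le3h\qquad(\omega\in P).
\end{equation}
The \textit{knots} of $P$ are the $q$ half-integers $t,t+s,\dots,t+(q-1)s$.
Let $\Sk$ be the set of all knots, let $\Lambda=\I\cup\Sk$, and let $n=|\Lambda|$. There are at most $2m+4$ panels, so
\begin{equation}\label{eq:r}
 n-N\le2q+q(2m+4)\le r:=2q\log_2(8N/q).
\end{equation}

\paragraph{The factors.}
Assign each $\omega_k$ to one panel $P$ that contains it.
Let $\pi_P$ be the monic polynomial whose zeros are the knots of $P$, and let $L_{P,\nu}$ be the Lagrange polynomial of the knot $\nu$.
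Define the $|\Sk|\times N'$ matrix $\Mat V$ by
\[
 \Mat V(\nu,k)=\frac{\beta(\omega_k)}{\beta(\nu)}L_{P,\nu}(\omega_k)\quad\text{if $\nu$ is a knot of $P$},
\]
and by $\Mat V(\nu,k)=0$ otherwise.
Put $\Mat Q_\I=(G(\ell-\omega_k))_{\ell\in\I,\,k}$ and $\Mat Q_\Sk=(G(\ell-\nu))_{\ell\in\I,\,\nu\in\Sk}$.
Listing $\I$ before $\Sk$, we set
\begin{equation}\label{eq:factors}
 \Mat B=(\varphi_\lambda(x_j))_{j,\,\lambda\in\Lambda},\qquad
 \Mat T=\begin{bmatrix}\Mat I&-\Mat Q_\Sk\\ \Mat0&\Mat I\end{bmatrix},\qquad
 \Mat H=\begin{bmatrix}\Mat Q_\I\\ \Mat V\end{bmatrix},\qquad\Mat Q=\Mat T\Mat H,
\end{equation}
and $\Mat E=\Mat A-\Mat B\Mat Q$.

We record two norm bounds. If $\omega\in[t+is,t+(i+1)s]$ with $0\le i<q$, then the distances from $\omega$ to the knots are at most $(i+1)s,\dots,2s,s,s,2s,\dots,(q-1-i)s$. Since $(i+1)!\,(q-1-i)!\le q!$,
\begin{equation}\label{eq:nodal}
 |\pi_P(\omega)|\le q!\,s^q,\qquad
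 \sum_\nu|L_{P,\nu}(\omega)|\le\sum_{i=0}^{q-1}\frac{q!}{i!\,(q-1-i)!}=q2^{q-1}\qquad(\omega\in P).
\end{equation}
By Bessel's inequality the columns of $\Mat Q_\I$ have norm at most $1$. Hence those of $\Mat H$ have norm at most $1+q2^{q-1}\le3^q$.
The functions $\varphi_\nu$, $\nu\in\Sk$, are orthonormal, so $\|\Mat Q_\Sk\|\le1$. Thus
\begin{equation}\label{eq:norms}
 \|\Mat H\|\le3^q\sqrt n,\qquad\|\Mat T\|\le2 .
\end{equation}

\paragraph{The entrywise error.}
Fix $k$, write $\omega=\omega_k$, and let $P$ be its panel. Consider the function
\[
 \Psi=\varphi_\omega-\sum_\nu\Mat V(\nu,k)\varphi_\nu
\]
and its Fourier coefficients $\psi_\ell=G(\ell-\omega)-\sum_\nu\Mat V(\nu,k)G(\ell-\nu)$. By \eqref{eq:factors},
\[
 \Mat E(j,k)=\Psi(x_j)-\sum_{\ell\in\I}\psi_\ell\varphi_\ell(x_j).
\]
Let $\ell\notin\I$. As a function of $\omega$, the expression $(1-\pi_P(\omega)/\pi_P(\ell))/(\ell-\omega)$ is a polynomial of degree $q-1$ that interpolates $1/(\ell-\omega)$ at the knots. Therefore
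\begin{equation}\label{eq:psi}
 \psi_\ell=\beta(\omega)\Bigl(\frac1{\ell-\omega}-\sum_\nu\frac{L_{P,\nu}(\omega)}{\ell-\nu}\Bigr)
 =\frac{\beta(\omega)\,\pi_P(\omega)}{\pi_P(\ell)\,(\ell-\omega)} .
\end{equation}
Write $\ell=-q-1-v$ or $\ell=N+q+v$ with an integer $v\ge0$.
By \eqref{eq:whitney}, $\ell$ is at distance at least $h+v+\frac12$ from $P$. Hence
\[
 |\pi_P(\ell)|\ge\prod_{i=0}^{q-1}\bigl(h+is+v+\tfrac12\bigr)\ge\frac{h+v+\frac12}{h}\cdot\frac{(2q-1)!}{(q-1)!}\,s^q .
\]
Combining this with \eqref{eq:nodal} and $\binom{2q-1}{q}\ge3^{q-1}$ gives
\begin{equation}\label{eq:tail}
 |\psi_\ell|\le\frac{\theta_k}{\pi}\cdot\frac{h}{(h+v+\frac12)^2},\qquad\theta_k=3^{1-q}|\sin\pi\omega_k| .
\end{equation}
The Fourier series of the continuous function $\Psi$ thus converges absolutely, and it equals $\Psi$ on all of $[0,1]$. Consequently
\[
 \Mat E(j,k)=\sum_{\ell\notin\I}\psi_\ell\varphi_\ell(x_j).
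\]

By convexity, $\sum_{v\ge0}h(h+v+\frac12)^{-2}\le\int_0^\infty h(h+v)^{-2}\diff v=1$, so $|\Mat E(j,k)|\le2\theta_k/\pi$.
A second bound comes from oscillation. By \eqref{eq:psi}, on each of the two tails $\psi_\ell$ is a constant times a positive sequence that decreases in $v$.
Sums of consecutive $\varphi_\ell(x)$ have modulus at most $1/\sin\pi x$. Summation by parts therefore gives $|\Mat E(j,k)|\le2\theta_k/(\pi h\sin\pi x_j)$ for $0<x_j<1$.
Put $t_j=\min(x_j,1-x_j)$ and $u_k=u(\omega_k)$. Since $\sin\pi x_j\ge2t_j$ and $h\ge u_k/3$, the two bounds give
\begin{equation}\label{eq:entry}
 |\Mat E(j,k)|\le\frac{\theta_k}{\max(1,t_ju_k)} .
\end{equation}

\paragraph{The spectral error.}
Clusters of nodes can make $\|\Mat E\|$ large, but they enlarge $\|\Mat A\|$ as well. We make this precise with a weighted Hardy inequality of the kind studied by Muckenhoupt \cite{Muck}.
Let
\[
 \mu(t)=\#\{j:t_j\le t\},\qquad\mu'(u)=\#\{k:u_k\le u\}.
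\]
We claim that
\begin{equation}\label{eq:count}
 \mu(t)\,\mu'(u)\le24\vartheta\|\Mat A\|^2\qquad\text{whenever $\vartheta\ge1$ and $tu\le\vartheta$.}
\end{equation}
The points counted by $\mu(t)$ lie in two intervals of length $t$, and one of these contains at least half of them.
The frequencies counted by $\mu'(u)$ lie in two intervals of length $u$. Cut each of these into $\lceil2\vartheta\rceil\le3\vartheta$ equal pieces. One piece contains at least $\mu'(u)/(6\vartheta)$ frequencies.
Let $\bar x$ and $\bar\omega$ be the centers of the chosen interval and the chosen piece.
After multiplication of rows and columns by unimodular numbers, the corresponding submatrix of $\Mat A$ has entries $\e^{-2\pi\imag(x_j-\bar x)(\omega_k-\bar\omega)}$.
Their arguments are at most $2\pi\cdot\frac t2\cdot\frac u{4\vartheta}\le\frac\pi4$ in modulus, so their real parts are at least $1/\sqrt2$.
Testing with constant vectors gives $\|\Mat A\|^2\ge\frac12\cdot\frac{\mu(t)}2\cdot\frac{\mu'(u)}{6\vartheta}$, which is \eqref{eq:count}.

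Let $\Mat\Omega_\vartheta(j,k)$ be $1$ if $t_ju_k\le\vartheta$ and $0$ otherwise.
Suppose row $j$ of $\Mat\Omega_\vartheta$ has $n_j>0$ ones. They occupy the columns with the $n_j$ smallest values of $u_k$, and the $i$-th smallest value has $\mu'(u_k)\ge i$.
Applying \eqref{eq:count} to the largest of these values gives $\mu(t_j)n_j\le24\vartheta\|\Mat A\|^2$. Hence
\[
 \sum_k\Mat\Omega_\vartheta(j,k)\,\mu'(u_k)^{-1/2}\le2\sqrt{n_j}\le2\sqrt{24\vartheta}\,\|\Mat A\|\,\mu(t_j)^{-1/2}.
\]
The same inequality holds with rows and columns exchanged, so the Schur test gives $\|\Mat\Omega_\vartheta\|\le2\sqrt{24\vartheta}\,\|\Mat A\|$.
Since $1/\max(1,t_ju_k)=\int_1^\infty\Mat\Omega_\vartheta(j,k)\,\vartheta^{-2}\diff\vartheta$, the entrywise bound \eqref{eq:entry} yields
\[
 \|\Mat E\|\le3^{1-q}\int_1^\infty\|\Mat\Omega_\vartheta\|\,\vartheta^{-2}\diff\vartheta\le4\sqrt{24}\cdot3^{1-q}\|\Mat A\|\le60\cdot3^{-q}\|\Mat A\| .
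\]

\paragraph{The mean-square error.}
If $x_j$ is uniform on $[0,1]$, then Parseval's identity, \eqref{eq:tail} and \eqref{eq:whitney} give
\[
 \mathbb E|\Mat E(j,k)|^2\le\frac{2\theta_k^2h^2}{\pi^2}\int_0^\infty\frac{\diff v}{(h+v)^4}=\frac{2\theta_k^2}{3\pi^2h}\le\frac{2\theta_k^2}{\pi^2u_k}.
\]
If also $N'=N$ and $|\omega_k-k|\le\alpha<1/2$, then $\theta_k\le3^{1-q}\sin\pi\alpha$ and $u_k\ge q+\min(k,N-1-k)$. Therefore
\[
 \sum_k\frac1{u_k}\le\frac2q+2\log\Bigl(1+\frac N{2q}\Bigr)\le2\log\frac{5N}q .
\]
Together with $\|\Mat A\|_\fro^2=MN$, these estimates prove our first theorem.

\begin{theorem}\label{thm:approx}
Let $1\le q\le N$. The set $\Lambda$ of integers and half-integers depends only on $N$ and $q$, and it has at most $N+2q\log_2(8N/q)$ elements.
For all sample points in $[0,1]$ and all frequencies in $[-1/2,N-1/2]$, the matrices in \eqref{eq:factors} satisfy $\Mat A=\Mat B\Mat Q+\Mat E$ with
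\[
 \max_{j,k}|\Mat E(j,k)|\le3^{1-q},\qquad\|\Mat E\|\le60\cdot3^{-q}\|\Mat A\| .
\]
If the sample points are uniformly distributed, $N'=N$ and $|\omega_k-k|\le\alpha<1/2$, then
\[
 \mathbb E\|\Mat E\|_\fro^2\le\frac{4\sin^2(\pi\alpha)}{\pi^2}\cdot\frac{9^{1-q}\log(5N/q)}{N}\,\|\Mat A\|_\fro^2 .
\]
\end{theorem}

\subsection{HSS structure of the coefficient matrix}\label{sec:structure}

We next approximate the matrix $\Mat H$ of \eqref{eq:factors} by a graded HSS matrix, using the one-dimensional multipole expansion \cite{GR}.
Let $\max(q,\log_2N)\le p=\bigO(N)$.
Bisect $[a,b)$ repeatedly until the intervals have length at most $p$, and identify each node of the resulting tree with its half-open interval.
A leaf owns the rows $\ell\in\I$ and the columns $k$ for which $\ell$ or $\omega_k$ lies in it. It therefore owns at most $p$ rows. The root owns the rows of $\Mat V$.

Two nodes of equal height are \textit{neighbors} if they coincide or are adjacent. They form a \textit{far pair} if they are not neighbors but their parents are.
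Each pair $(\ell,\omega_k)$ lies either in a pair of neighboring leaves or in exactly one far pair.
In the first case we keep the entry $G(\ell-\omega_k)$.
In the second case, let the two intervals have length $h$ and centers $z$ and $z'$, so that $|z-z'|\in\{2h,3h\}$.
With $\xi=(\omega_k-z')-(\ell-z)$ we have $|\xi|\le h$, and we replace the entry by
\begin{equation}\label{eq:taylor}
 \beta(\omega_k)\sum_{i=0}^{p-1}\frac{\xi^i}{(z-z')^{i+1}}=G(\ell-\omega_k)\Bigl(1-\Bigl(\frac{\xi}{z-z'}\Bigr)^p\Bigr).
\end{equation}
This changes the entry by at most $2^{-p}$. The sum in \eqref{eq:taylor} is a polynomial of degree less than $p$ in each of $\ell$ and $\omega_k$.
We leave $\Mat V$ unchanged and call the result $\Mat H_\HSS$.

To find generators, call $\tau'\subseteq\tau$ a \textit{border node} of $\tau$ if it is among the three leftmost or the three rightmost nodes of its height inside $\tau$.
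A node of height $i$ has at most $6(i+1)$ border nodes, including itself. Each of the others is a border node of one of its children.
Let $\Mat m_\tau$ list
\begin{enumerate}[(a)]
 \item for each border node $\tau'$, with center $z'$, the moments $\sum_{\omega_k\in\tau'}\beta(\omega_k)(\omega_k-z')^vc_k$ for $0\le v<p$;
 \item for the first and the last leaf $\tau'$ of $\tau$, and each integer $\ell$ in a leaf adjacent to $\tau'$, the sum $\sum_{\omega_k\in\tau'}G(\ell-\omega_k)c_k$;
 \item for each knot $\nu$ of a panel that meets $\tau$, the sum $\sum_{\omega_k\in\tau}\Mat V(\nu,k)c_k$.
\end{enumerate}
At the root we keep only (c), which is $\Mat V\Mat c$.
For $\tau\ne\rho$, let $\Mat g_\tau$ list two kinds of data. For each border node it holds the coefficients of a polynomial of degree less than $p$, whose values are to be added to the rows in that node. For each row in the first or last leaf of $\tau$ it holds one further number to be added to that row.

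Consider a far pair or a pair of adjacent leaves, and let $\tau$ be the lowest common ancestor of its members.
One member lies in each child of $\tau$, and their positions differ by at most three. They are therefore border nodes of these children, and in the case of adjacent leaves they are end leaves.
By \eqref{eq:taylor}, or by (b), their interaction is a linear map from the vector $\Mat m$ of one child to the vector $\Mat g$ of the other. These maps make up $\Mat D_\tau$.
The generator $\Mat W_\tau$ copies entries, adds the sums (c), and shifts the moments of the children to the center of $\tau$.
The generator $\Mat U_\tau$ copies entries and re-expands the polynomial of $\tau$ about the centers of the children.
At a leaf, $\Mat D_\tau$ is the exact diagonal block, $\Mat W_\tau$ evaluates (a)--(c), and $\Mat U_\tau$ adds the incoming data to the rows.

It remains to bound the lengths at height $i$. Parts (a) and (b), and the vector $\Mat g_\tau$, have length $\bigO((i+1)p)$.
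For (c), there are at most four panels of each length $2^vq$. Thus $\bigO(1+i+\log(p/q))$ panels have length at most $2^ip$.
A longer panel that meets $\tau$ contains an endpoint of $\tau$, and each point lies in at most six panels.
So (c) has length $\bigO(q(1+i)+q\log(p/q))=\bigO((i+1)p)$.
Each entry of a generator can be computed in $\bigO(p)$ operations, and locating the frequencies takes $\bigO(N\log N)$ operations. By \eqref{eq:sums} we obtain the following.

\begin{lemma}\label{lem:hss}
For arbitrary frequencies in the band and $\max(q,\log_2N)\le p=\bigO(N)$, the generators of a graded HSS matrix $\Mat H_\HSS$ of order $p$ can be computed in $\bigO(Np^2)$ operations, such that every entry of $\Mat H_\HSS-\Mat H$ has modulus at most $2^{-p}$.
\end{lemma}

\subsection{Algorithm}\label{sec:alg}

Let $180\cdot3^{-N}\le\eps\le1/2$, and choose
\begin{equation}\label{eq:params}
 q=\lceil\log_3(180/\eps)\rceil,\qquad p=\bigl\lceil2\log_2(21\cdot3^qn/\eps)\bigr\rceil .
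\end{equation}
Then $q\le N$, and $n\le7N$ by \eqref{eq:r}. Also $p\ge\max(q,\log_2N)$ and $p=\bigO(q+\log N)=\bigO(N)$.
Algorithm~\ref{alg} has the same four stages as the solver of \cite{LL}. It differs in that it never multiplies the pseudoinverses of the two factors. It minimizes $\|\Mat B\Mat y-\Mat f\|$ over the range of the second factor, which it describes by constraints.

\begin{algorithm}[htbp]
\caption{A least-squares solver for the type-III inverse NUDFT.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sample points, frequencies, right-hand side $\Mat f$, tolerance $\eps$.
\ENSURE Coefficients $\Mat c=\Mat A_\fast^\dagger\Mat f$.
\STATE \textit{Preliminary.} Choose $q$, $\Lambda$ and $p$. Compute the matrix $\Mat K\approx\Mat B^*\Mat B$ of \eqref{eq:K} and prepare its inverse.
\STATE \textit{Construction.} Compute $\Mat H_\HSS$ by Lemma~\ref{lem:hss}.
\STATE \textit{Factorization.} Apply Lemma~\ref{lem:urv} to $\Mat H_\HSS$ with $\eta=2^{-p}$ to obtain $\tilde{\Mat H}$ and $\Mat Z$. With $\Mat C=\Mat Z^*\Mat T^{-1}$, form $\Mat S=\Mat C\Mat K^{-1}\Mat C^*$ and its Cholesky factor.
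\STATE \textit{Solution.} Compute $\Mat g\approx\Mat B^*\Mat f$ by (F1). Set $\Mat w=\Mat S^{-1}\Mat C\Mat K^{-1}\Mat g$ and $\Mat y=\Mat K^{-1}(\Mat g-\Mat C^*\Mat w)$. Solve $\tilde{\Mat H}\Mat c=\Mat T^{-1}\Mat y$.
\end{algorithmic}
\end{algorithm}

The entries of $\Mat B^*\Mat B$ are $\phi(\lambda-\lambda')$, where $\phi(t)=\sum_j\e^{2\pi\imag x_jt}$, $t\in\frac12\mathbb Z$ and $|t|\le n_0$.
One application of (F1) gives approximations $\tilde\phi(t)$ for $t>0$ with error at most $2^{-p}M$. We set $\tilde\phi(0)=M$ and $\tilde\phi(-t)=\overline{\tilde\phi(t)}$, and define
\begin{equation}\label{eq:K}
 \Mat K=\bigl(\tilde\phi(\lambda-\lambda')\bigr)_{\lambda,\lambda'\in\Lambda}+2^{1-p}Mn\,\Mat I .
\end{equation}
The entrywise errors form a Hermitian matrix of norm at most $2^{-p}Mn$, so
\begin{equation}\label{eq:Delta}
 \Mat K=\Mat B^*\Mat B+\Mat\Delta,\qquad2^{-p}Mn\,\Mat I\preceq\Mat\Delta\preceq3\cdot2^{-p}Mn\,\Mat I .
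\end{equation}
In particular, $\Mat K$ is positive definite even if $\Mat B$ is rank-deficient.
The matrix $\Mat C$ has full row rank, so $\Mat S$ is positive definite as well.

In the solution stage, the choice of $\Mat w$ gives $\Mat C\Mat y=\Mat0$. Hence $\Mat T^{-1}\Mat y\in\range\tilde{\Mat H}$, and the last system has a unique solution.
Put $\tilde{\Mat Q}=\Mat T\tilde{\Mat H}$. Then $\Mat y=\tilde{\Mat Q}\Mat c$ and $\Mat C\tilde{\Mat Q}=\Mat0$, so
\begin{equation}\label{eq:normal}
 \tilde{\Mat Q}^*(\Mat g-\Mat K\tilde{\Mat Q}\Mat c)=\tilde{\Mat Q}^*\Mat C^*\Mat w=\Mat0 .
\end{equation}
Every step is linear in $\Mat f$, which justifies the notation $\Mat A_\fast^\dagger$.

\subsection{Accuracy}\label{sec:acc}

Define
\[
 \Mat A_1=\Mat B\tilde{\Mat Q},\qquad\Mat A_2=\Mat\Delta^{1/2}\tilde{\Mat Q},\qquad\Mat f_2=\Mat\Delta^{-1/2}(\Mat g-\Mat B^*\Mat f).
\]
Each column of $\Mat A$ has norm $\sqrt M$, so $\|\Mat B\|\le\sqrt{Mn}\le\sqrt n\,\|\Mat A\|$.
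Lemmas \ref{lem:urv} and \ref{lem:hss} give $\|\tilde{\Mat H}-\Mat H\|\le2^{1-p}n\le1$, and then \eqref{eq:norms} gives $\|\tilde{\Mat Q}\|\le4\cdot3^q\sqrt n$.
By (F1), $\|\Mat g-\Mat B^*\Mat f\|\le2^{-p}\sqrt{Mn}\,\|\Mat f\|$.
Using Theorem~\ref{thm:approx}, \eqref{eq:Delta} and \eqref{eq:params}, we obtain
\begin{equation}\label{eq:small}
\begin{aligned}
 \|\Mat A_1-\Mat A\|&\le\bigl(60\cdot3^{-q}+4\cdot2^{-p}n^{3/2}\bigr)\|\Mat A\|\le\tfrac23\eps\|\Mat A\|,\\
 \|\Mat A_2\|&\le7\cdot2^{-p/2}3^qn\,\|\Mat A\|\le\tfrac13\eps\|\Mat A\|,\\
 \|\Mat f_2\|&\le2^{-p/2}\|\Mat f\|\le\eps\|\Mat f\| .
\end{aligned}
\end{equation}
With the residuals $\Mat r_1=\Mat f-\Mat A_1\Mat c$ and $\Mat r_2=\Mat f_2-\Mat A_2\Mat c$, equation \eqref{eq:normal} reads
\[
 \Mat A_1^*\Mat r_1+\Mat A_2^*\Mat r_2=\Mat0 .
\]
We remove the second block with the rank-one perturbations of Stewart and of Rigal and Gaches; see \cite[Chapters 7 and 20]{Hig}.

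Suppose first that $\|\Mat r_1\|>\|\Mat r_2\|$. Take $\tilde{\Mat f}=\Mat f$ and $\tilde{\Mat A}=(\Mat I-\Mat r_1\Mat r_1^*/\|\Mat r_1\|^2)\Mat A_1$. Then
\[
 \|\tilde{\Mat A}-\Mat A_1\|=\frac{\|\Mat A_1^*\Mat r_1\|}{\|\Mat r_1\|}=\frac{\|\Mat A_2^*\Mat r_2\|}{\|\Mat r_1\|}\le\|\Mat A_2\| .
\]
The residual $\tilde{\Mat f}-\tilde{\Mat A}\Mat c$ is a multiple of $\Mat r_1$, and $\tilde{\Mat A}^*\Mat r_1=\Mat0$. So $\Mat c$ satisfies the normal equations for $\tilde{\Mat A}$ and $\tilde{\Mat f}$.

Otherwise $\|\Mat r_1\|\le\|\Mat f_2\|+\|\Mat A_2\|\|\Mat c\|$. Split $\Mat r_1=\Mat r'+\Mat r''$ with $\|\Mat r'\|\le\|\Mat f_2\|$ and $\|\Mat r''\|\le\|\Mat A_2\|\|\Mat c\|$.
Take $\tilde{\Mat f}=\Mat f-\Mat r'$ and $\tilde{\Mat A}=\Mat A_1+\Mat r''\Mat c^*/\|\Mat c\|^2$, omitting the last term if $\Mat c=\Mat0$. Then $\tilde{\Mat A}\Mat c=\tilde{\Mat f}$ and $\|\tilde{\Mat A}-\Mat A_1\|\le\|\Mat A_2\|$.

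In both cases $\Mat c$ is a least-squares solution for $\tilde{\Mat A}$ and $\tilde{\Mat f}$, and \eqref{eq:small} gives
\begin{equation}\label{eq:backward}
 \|\tilde{\Mat A}-\Mat A\|\le\eps\|\Mat A\|,\qquad\|\tilde{\Mat f}-\Mat f\|\le\eps\|\Mat f\| .
\end{equation}

For the forward error, assume that $\Mat A$ has full column rank and that $\kappa=\|\Mat A\|\|\Mat A^\dagger\|\le1/(2\eps)$.
Then $\tilde{\Mat A}$ has full column rank and $\|\tilde{\Mat A}^\dagger\|\le2\|\Mat A^\dagger\|$.
Let $\Mat c_*=\Mat A^\dagger\Mat f$ and $\Mat r_*=\Mat f-\Mat A\Mat c_*$. Since $\Mat A^*\Mat r_*=\Mat0$,
\[
 \Mat c-\Mat c_*=\tilde{\Mat A}^\dagger\bigl(\tilde{\Mat f}-\Mat f-(\tilde{\Mat A}-\Mat A)\Mat c_*\bigr)+(\tilde{\Mat A}^*\tilde{\Mat A})^{-1}(\tilde{\Mat A}-\Mat A)^*\Mat r_* .
\]
It follows that
\begin{equation}\label{eq:forward}
 \|\Mat c-\Mat c_*\|\le2\eps\|\Mat A^\dagger\|\bigl(\|\Mat f\|+\|\Mat A\|\|\Mat c_*\|+2\kappa\|\Mat r_*\|\bigr)\le8\kappa\eps\|\Mat A^\dagger\|\|\Mat f\| .
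\end{equation}

\subsection{Complexities}\label{sec:cost}

From \eqref{eq:r} and $q\le N$ we have $r^2=\bigO(Nq)$ and $p=\bigO(q+\log N)=\bigO(r)$. The matrix $\Mat S$ has order $n-N'\le r+d$.

In the preliminary stage, the values $\tilde\phi(t)$ cost $\bigO(Mp)$ operations.
Partition $\Mat K$ according to $\I$ and $\Sk$. The block $\Mat K_{11}$ is positive definite Toeplitz, and $\Mat K_{12}$ is a submatrix of a Toeplitz matrix of order $\bigO(N)$.
We prepare $\Mat K_{11}^{-1}$ by (F2). We then form $\Mat K_{22}-\Mat K_{12}^*\Mat K_{11}^{-1}\Mat K_{12}$ column by column and factor it, in $\bigO(rN\log N+r^3)$ operations.
After this, block elimination applies $\Mat K^{-1}$ in $\bigO(N\log N+r^2)=\bigO(Np)$ operations.

The construction stage and the URV factorization cost $\bigO(Np^2)=\bigO(rNp)$.
The matrix $\Mat Q_\Sk$ is also a submatrix of a Toeplitz matrix of order $\bigO(N)$. Hence $\Mat T^{-1}$, $\Mat C$ and $\Mat C^*$ can each be applied in $\bigO(Np)$ operations.
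Forming and factoring $\Mat S$ thus costs $\bigO((r+d)Np+(r+d)^3)$, where $r^3=\bigO(rNp)$.

The solution stage uses one NUFFT, a fixed number of operations of cost $\bigO(Np)$, and one solve with the Cholesky factor of $\Mat S$.
Combining these counts with section~\ref{sec:acc} gives the main result.

\begin{theorem}\label{thm:solver}
Let $\Mat A$ be the NUDFT matrix of any $M\ge N$ sample points in $[0,1]$ and any $N-d$ frequencies in $[-1/2,N-1/2]$, where $0\le d<N$. Let $180\cdot3^{-N}\le\eps\le1/2$.
In exact arithmetic, Algorithm~\ref{alg} is deterministic and has the following properties.
\begin{enumerate}[(i)]
 \item The first three stages do not depend on $\Mat f$ and use
 \[
  \bigO\Bigl(\bigl(M+N\log N\log(1/\eps)+Nd\bigr)\log(N/\eps)+d^3\Bigr)
 \]
 operations. Each solution stage uses $\bigO(M\log(N/\eps)+d^2)$ operations.
 \item For every $\Mat f\in\mathbb C^M$ there are $\tilde{\Mat A}$ and $\tilde{\Mat f}$ satisfying \eqref{eq:backward} such that the output minimizes $\|\tilde{\Mat A}\Mat c-\tilde{\Mat f}\|$.
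 \item If $\Mat A$ has full column rank and condition number $\kappa\le1/(2\eps)$, then
 \[
  \|\Mat A_\fast^\dagger-\Mat A^\dagger\|\le8\kappa\eps\,\|\Mat A^\dagger\| .
 \]
\end{enumerate}
\end{theorem}

For $d=0$, the cost of applying $\Mat A^\dagger$ to a prescribed relative accuracy therefore depends on $\kappa$ only through $\log\kappa$, within the stated range of $\eps$.
Part (ii) holds for every matrix, but it does not bound $\|\Mat c\|$ when $\Mat A$ is numerically singular. The method is not a regularization scheme.

\section{Lower bounds for the approximation}\label{sec:lower}

We now show that the added columns in Theorem~\ref{thm:approx} are needed, already within the model of \cite{LL}.
Let $N'=N$ and $\omega_k=k+\alpha$ with $0<\alpha<1/2$, and let $x_0,x_1,\dots$ be independent and uniform on $[0,1]$.
For an integer $m\ge0$, let $\Mat B_m$ be the type-II matrix with frequencies $-m,\dots,N-1+m$. Define
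\[
 \delta(m,R)=\liminf_{M\to\infty}\ \min_{\Mat F,\ \rank\Mat X\le R}\frac{\|\Mat A-\Mat B_m\Mat F-\Mat X\|}{\|\Mat A\|}.
\]
Any approximation that appends $R$ columns to $\Mat B_m$ has this form.

\subsection{Reduction to a Hilbert-type matrix}

The numerator is at least $\sigma_{R+1}((\Mat I-\Mat B_m\Mat B_m^\dagger)\Mat A)$.
The functions $\varphi_{k+\alpha}$ are orthonormal. By the strong law of large numbers, almost surely $\Mat A^*\Mat A/M\to\Mat I$, $\Mat B_m^*\Mat B_m/M\to\Mat I$, and $\Mat B_m^*\Mat A/M$ tends to the matrix of the coefficients \eqref{eq:G}.
By Parseval's identity, $\Mat A^*(\Mat I-\Mat B_m\Mat B_m^\dagger)\Mat A/M$ tends to the Gram matrix of the columns of $(G(\ell-\omega_k))$, with $\ell$ ranging over the omitted integers.
Keeping only the rows $\ell=-m-1-j$, $0\le j<N$, gives
\begin{equation}\label{eq:hilb}
 \delta(m,R)\ge\frac{\sin\pi\alpha}{\pi}\,\sigma_{R+1}(\Mat Y_m),\qquad
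 \Mat Y_m=\Bigl(\frac1{j+k+m+1+\alpha}\Bigr)_{0\le j,k<N}.
\end{equation}
All entries of $\Mat Y_m$ are at least $1/(2N+m)$, so $\sigma_1(\Mat Y_m)\ge N/(2N+m)$.

\subsection{Small singular values}

Let $1\le q\le N/2$ be an integer and $R_0=q\lfloor\log_2(N/q)\rfloor$. We bound $\sigma_{R_0}(\Mat Y_0)$ from below.
The matrix $\Mat Y_0$ is a positive definite Cauchy matrix with entries $1/(z(j)+z(k))$, where $z(j)=j+(1+\alpha)/2$.
Let $j_1<\dots<j_{R_0}$ be the integers
\[
 (q+i)2^v,\qquad0\le i<q,\quad0\le v<\lfloor\log_2(N/q)\rfloor,
\]
and put $z_l=z(j_l)$. If $j_l=(q+i)2^v$, then $z_l\le2q\cdot2^v$ and the next index is $j_l+2^v$. Hence $z_{l+1}/z_l\ge1+1/(2q)\ge\e^{1/(3q)}$.

Consider the positive definite matrix $\Mat\Gamma(l,l')=\sqrt{z_lz_{l'}}/(z_l+z_{l'})$.
Its entries are at most $1/(2\cosh((l-l')/(6q)))$, so
\[
 \|\Mat\Gamma\|\le\tfrac12+3\pi q\le10q .
\]
Cauchy's inversion formula gives $\Mat\Gamma^{-1}=\Mat D\Mat\Gamma\Mat D$, where $\Mat D$ is diagonal with entries $2\prod_{l'\ne l}(z_l+z_{l'})/(z_l-z_{l'})$.
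Since $\int_0^\infty\log\coth t\diff t=\pi^2/8$,
\[
 \|\Mat D\|\le2\exp\Bigl(2\sum_{i\ge1}\log\coth\frac i{6q}\Bigr)\le2\e^{3\pi^2q/2}\le2\e^{15q}.
\]
Therefore $\lambda_{\min}(\Mat\Gamma)\ge\e^{-30q}/(40q)$.

Set $\eta=\e^{-30q}/(800q^2)$ and $w_l=\lceil\eta z_l\rceil$.
With $v$ as above, $w_l\le2^v$. The blocks $\{j_l,\dots,j_l+w_l-1\}$ are thus disjoint subsets of $\{0,\dots,N-1\}$. On the $l$-th block, $z_l\le z(j)\le(1+\eta)z_l$.
Let the $l$-th column of $\Mat P\in\mathbb R^{N\times R_0}$ equal $\sqrt{z_l}/w_l$ on this block and zero elsewhere.
Then $\|\Mat P\|^2=\max_lz_l/w_l\le1/\eta$, and $\Mat P^*\Mat Y_0\Mat P$ lies entrywise between $(1-\eta)\Mat\Gamma$ and $\Mat\Gamma$.
The Courant--Fischer theorem gives
\[
 \sigma_{R_0}(\Mat Y_0)\ge\eta\bigl(\lambda_{\min}(\Mat\Gamma)-\eta\|\Mat\Gamma\|\bigr)\ge\frac{\e^{-60q}}{64000\,q^3}\ge\pi\e^{-75q}.
\]
Inserting both singular value bounds into \eqref{eq:hilb} proves the following.

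\begin{theorem}\label{thm:lower}
Let $\omega_k=k+\alpha$ for $0\le k<N$, with $0<\alpha<1/2$, and let the sample points be independent and uniform. Almost surely:
\begin{enumerate}[(i)]
 \item $\displaystyle\delta(m,0)\ge\frac{N\sin\pi\alpha}{\pi(2N+m)}$ for every $m\ge0$;
 \item $\delta(0,R)\ge\e^{-75q}\sin\pi\alpha$ for all integers $1\le q\le N/2$ and $0\le R<q\lfloor\log_2(N/q)\rfloor$.
\end{enumerate}
\end{theorem}

By (i), an approximation as in \cite{LL}, with $\sigma N$ consecutive integer frequencies, has limiting relative spectral error at least $2\sin(\pi\alpha)/(\pi(\sigma+3))$. This holds for every $N$ and every choice of the second factor.
For (ii), fix $\alpha=1/4$, and let $\eps\ge180\cdot3^{-N}$ be smaller than a suitable absolute constant.
Then, in the worst case, any enlargement of $\Mat B_0$ that achieves relative error $\eps$ adds at least a constant times
\[
 \log(1/\eps)\,\log\frac{8N}{\log(1/\eps)}
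\]
columns. Theorem~\ref{thm:approx} attains this order.

\section{Conclusions and future work}\label{sec:concl}

Adding a few half-integer frequencies to a type-II matrix makes the product approximation of a type-III NUDFT matrix exponentially accurate, for arbitrary nodes in the given ranges.
At critical bandwidth, this reduces the least-squares problem to a bordered Toeplitz problem with $\bigO(\log N\log(1/\eps))$ constraints. The result is a direct solver with proved accuracy and quasi-linear cost in exact arithmetic.

We leave three questions open.
\begin{itemize}
 \item \textit{Rounding errors.} The algorithm uses normal equations for $\Mat B$, equispaced knots and exact rank decisions. A floating-point version would probably replace these by an orthogonal factorization, clustered knots and thresholding, and would need its own analysis.
 \item \textit{Wide bands.} When $d$ is proportional to $N$, there are as many constraints, and the precomputation in Theorem~\ref{thm:solver} becomes cubic in $N$.
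 \item \textit{Regularization.} A penalty on $\|\Mat c\|^2$ is not of Toeplitz form in the variable $\Mat y=\Mat Q\Mat c$, so our reduction does not cover it.
\end{itemize}

\appendix

\section{The HSS rank in the approximation of Li and Liu}\label{app}

Let $N'=N$ and $|\omega_k-k|\le1/2$, and suppose that $\Mat B_0$ has full column rank.
An \textit{HSS block} of an $N\times N$ matrix has its row indices in an interval and its column indices outside that interval, or the reverse.
Take $q$ from \eqref{eq:params}, and let $\Mat Q_0=(G(\ell-\omega_k))_{0\le\ell,k<N}$.
By \eqref{eq:factors}, $\Mat B\Mat Q=\Mat B_0\Mat Q_0+\Mat X$, where $\Mat X$ collects the $2q$ extra rows of $\Mat Q_\I$ and the terms that contain $\Mat V$. Thus $\rank\Mat X\le r$, and Theorem~\ref{thm:approx} gives
\[
 \Mat B_0^\dagger\Mat A=\Mat Q_0+\Mat B_0^\dagger\Mat X+\Mat B_0^\dagger\Mat E,\qquad\|\Mat B_0^\dagger\Mat E\|\le\eps\|\Mat B_0^\dagger\|\|\Mat A\| .
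\]

An HSS block of $\Mat Q_0$ consists of at most two pieces $\Mat Y$, in each of which all row indices lie on one side of all column indices.
The entries of such a piece are at most $2/(\pi|\ell-k|)$ in modulus, so $\|\Mat Y\|\le2$ by Hilbert's inequality.
The piece is a diagonally scaled Cauchy matrix whose two sets of nodes lie in disjoint intervals $[a_1,b_1]$ and $[a_2,b_2]$, with $b_1<a_2$.
For such matrices, Beckermann and Townsend \cite{BT} proved
\[
 \sigma_{i+1}(\Mat Y)\le4\exp\Bigl(-\frac{\pi^2i}{\log(16\gamma)}\Bigr)\|\Mat Y\|,\qquad\gamma=\frac{(a_2-a_1)(b_2-b_1)}{(a_2-b_1)(b_2-a_1)} .
\]
Here $a_2-b_1\ge1/2$ and $a_2-a_1\le N$, so $\gamma\le2N$. Each piece is therefore within $\eps/2$ of a matrix of rank $\bigO(\log N\log(1/\eps))$. This proves the following.

\begin{proposition}
Let $N'=N$, $|\omega_k-k|\le1/2$ and $180\cdot3^{-N}\le\eps\le1/2$, and suppose that $\Mat B_0$ has full column rank.
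Then every HSS block of $\Mat B_0^\dagger\Mat A$ is within $\eps(1+\|\Mat B_0^\dagger\|\|\Mat A\|)$, in the spectral norm, of a matrix of rank $\bigO(\log N\log(1/\eps))$.
\end{proposition}

In particular, at fixed accuracy, the rank $\bigO(\log N)$ assumed in \cite{LL} is correct whenever $\|\Mat B_0^\dagger\|\|\Mat A\|$ stays bounded.

\begin{thebibliography}{99}\small

\bibitem{AG} G.~S. Ammar and W.~B. Gragg, \textit{The generalized Schur algorithm for the superfast solution of Toeplitz systems}, in Rational Approximation and its Applications in Mathematics and Physics, Lecture Notes in Math. 1237, Springer, 1987, pp.~315--330.

\bibitem{BT} B.~Beckermann and A.~Townsend, \textit{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~1227--1248.

\bibitem{BGY} R.~P. Brent, F.~G. Gustavson, and D.~Y.~Y. Yun, \textit{Fast solution of Toeplitz systems of equations and computation of Pad\'e approximants}, J. Algorithms, 1 (1980), pp.~259--295.

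\bibitem{CGP} S.~Chandrasekaran, M.~Gu, and T.~Pals, \textit{A fast ULV decomposition solver for hierarchically semiseparable representations}, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~603--622.

\bibitem{AZ} V.~Copp\'e, D.~Huybrechs, R.~Matthysen, and M.~Webb, \textit{The AZ algorithm for least squares systems with a known incomplete generalized inverse}, SIAM J. Matrix Anal. Appl., 41 (2020), pp.~1237--1259.

\bibitem{DR93} A.~Dutt and V.~Rokhlin, \textit{Fast Fourier transforms for nonequispaced data}, SIAM J. Sci. Comput., 14 (1993), pp.~1368--1393.

\bibitem{DR95} A.~Dutt and V.~Rokhlin, \textit{Fast Fourier transforms for nonequispaced data, II}, Appl. Comput. Harmon. Anal., 2 (1995), pp.~85--100.

\bibitem{Eck} K.~S. Eckhoff, \textit{On a high order numerical method for functions with singularities}, Math. Comp., 67 (1998), pp.~1063--1087.

\bibitem{FGS} H.~G. Feichtinger, K.~Gr\"ochenig, and T.~Strohmer, \textit{Efficient numerical methods in non-uniform sampling theory}, Numer. Math., 69 (1995), pp.~423--440.

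\bibitem{GS} I.~Gohberg and A.~Semencul, \textit{On the inversion of finite Toeplitz matrices and their continuous analogs}, Mat. Issled., 7 (1972), pp.~201--223.

\bibitem{GR} L.~Greengard and V.~Rokhlin, \textit{A fast algorithm for particle simulations}, J. Comput. Phys., 73 (1987), pp.~325--348.

\bibitem{Hig} N.~J. Higham, \textit{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{FST} S.~Karnik, Z.~Zhu, M.~B. Wakin, J.~Romberg, and M.~A. Davenport, \textit{The fast Slepian transform}, Appl. Comput. Harmon. Anal., 46 (2019), pp.~624--652.

\bibitem{KP} M.~Kircheis and D.~Potts, \textit{Direct inversion of the nonequispaced fast Fourier transform}, Linear Algebra Appl., 575 (2019), pp.~106--140.

\bibitem{LW} H.~J. Landau and H.~Widom, \textit{Eigenvalue distribution of time and frequency limiting}, J. Math. Anal. Appl., 77 (1980), pp.~469--481.

\bibitem{LG05} J.-Y. Lee and L.~Greengard, \textit{The type 3 nonuniform FFT and its applications}, J. Comput. Phys., 206 (2005), pp.~1--5.

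\bibitem{LL} Y.~Li and J.~Liu, \textit{A superfast direct solver for type-III inverse nonuniform discrete Fourier transform}, arXiv:2512.03733, 2025.

\bibitem{LL2} Y.~Li and J.~Liu, \textit{A superfast direct solver for 2D type-II inverse nonuniform discrete Fourier transform based on hierarchically semiseparable matrices}, arXiv:2607.00928, 2026.

\bibitem{LL3} Y.~Li and J.~Liu, \textit{Approximate inversion of discrete Fourier integral operators via hierarchically semiseparable matrices}, arXiv:2609.11520, 2026.

\bibitem{Muck} B.~Muckenhoupt, \textit{Hardy's inequality with weights}, Studia Math., 44 (1972), pp.~31--38.

\bibitem{PPST} G.~Plonka, D.~Potts, G.~Steidl, and M.~Tasche, \textit{Numerical Fourier Analysis}, 2nd ed., Birkh\"auser, 2023.

\bibitem{WEB} H.~Wilber, E.~N. Epperly, and A.~H. Barnett, \textit{Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semiseparable least squares}, SIAM J. Sci. Comput., 47 (2025), pp.~A1702--A1732.

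\bibitem{XXCB} Y.~Xi, J.~Xia, S.~Cauley, and V.~Balakrishnan, \textit{Superfast and stable structured solvers for Toeplitz least squares via randomized sampling}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~44--72.

\bibitem{ROAST} Z.~Zhu, S.~Karnik, M.~B. Wakin, M.~A. Davenport, and J.~Romberg, \textit{ROAST: Rapid orthogonal approximate Slepian transform}, IEEE Trans. Signal Process., 66 (2018), pp.~5887--5901.

\end{thebibliography}
\end{document}
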